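# A constant-factor algorithm for joint replenishment with minimum order quantities, constant set-up costs and capacities of at least two minimum lots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dynamic joint replenishment problem in which each of $n$ items has a minimum order quantity $L_i$ and a capacity $U_i$ per period. For set-up costs that are constant over time, we give a polynomial algorithm that is within a factor of 160 of the optimum whenever $U_i\ge 2L_i$ for all items. The number 2 is sharp: if it is replaced by any smaller number, no constant factor is attainable unless P = NP, even with unit holding costs. Without capacities we obtain the factor 5, or 4 if there are no minor set-up costs. If $U_i\ge 2L_i$ and the major set-up cost varies over the $T$ periods, the best attainable factor is of order $\log(nT)$, again unless P = NP.

**Keywords:** production planning; joint replenishment; multi-item lot sizing; minimum order quantities; capacity constraints; approximation algorithms

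## 1 Introduction

The paper considers a family of items that share a major set-up cost, which is paid in every period in which at least one of them is produced. Each lot must lie between the minimum order quantity (MOQ) of its item and that item's capacity. In practice, an MOQ often takes the place of the minor, item-specific set-up cost (Anderson and Cheah, 1993; Porras and Dekker, 2006). We ask whether items governed by such restrictions can be coordinated nearly optimally, as items with minor set-up costs can.

The single-item problem is well understood. Okhrin and Richter (2010), whose model is our starting point, minimize total inventory under a constant MOQ and a constant capacity in $O(T^3)$ time. Polynomial algorithms for more general costs or bounds were given by Hellion et al. (2012), Park and Klabjan (2015), Papadopoulos (2026) and Mehiri et al. (2026). For several items with dynamic demand there are heuristics (Anderson and Cheah, 1993; Mercé and Fontan, 2003) and valid inequalities (Constantino, 1998). Porras and Dekker (2006) treat joint replenishment with MOQs for constant demand rates.

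Worst-case guarantees, on the other hand, have been developed for models without MOQs. The dynamic joint replenishment problem is NP-hard (Arkin et al., 1989). It can be approximated within the factors 2 (Levi et al., 2006), 1.8 (Levi et al., 2008b) and 1.791 (Bienkowski et al., 2014). For a capacity on the joint order and no minor set-up costs, constant factors were obtained by Levi et al. (2008a) and Li (2016). These methods reassign demands to orders one by one, which can push a lot below its MOQ. We know of no earlier approximation guarantee for dynamic joint replenishment with MOQs.

We make three contributions. First, we prove a constant factor for the problem with MOQs and no capacities. Secondly, for constant set-up costs, we show that a constant factor survives under capacities of at least two minimum lots, and that this threshold is exact. Thirdly, for such capacities and a time-varying major set-up cost, we determine the best factor up to a constant. Table 1 gives an overview.

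| Capacities | Constant major set-up cost | Time-varying major set-up cost |
|---|---|---|
| none | 5 (4 without minor costs) | 5 (4 without minor costs) |
| $U_i\ge 2L_i$ | 160 | $\Theta(\log nT)$ |
| $U_i\ge\rho L_i$, for any fixed $\rho<2$ | no constant | no constant |

*Table 1: Approximation factors. Lower bounds assume P ≠ NP.*

Section 2 formulates the problem and its relaxation. Section 3 introduces the dominating plan, which deals with the MOQ, and section 4 shows how to restore the capacity. Section 5 presents the algorithm and section 6 the lower bounds. Section 7 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and Relaxation

Let $d_{it}$ be the demand for item $i$ in period $t$. Let $K_t$ be the major set-up cost, $f_i$ the minor set-up cost and $h_{it}$ the unit holding cost. All data are non-negative and rational, and $0<L_i\le U_i$. The problem is

$$\min\ \sum_{t=1}^T K_tZ_t+\sum_{i=1}^n\sum_{t=1}^T\,(f_iY_{it}+h_{it}I_{it}) \tag{1a}$$

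$$I_{it}=I_{i,t-1}+X_{it}-d_{it}, \tag{1b}$$

$$L_iY_{it}\le X_{it}\le U_iY_{it}, \tag{1c}$$

$$Y_{it}\le Z_t,\qquad Y_{it},Z_t\in\{0,1\}, \tag{1d}$$

$$I_{it}\ge0,\qquad I_{i0}=I_{iT}=0. \tag{1e}$$

Its optimal value is denoted by OPT, and a period with $Z_t=1$ is called *open*. For $f_i=0$ and $h_{it}=1$, each item taken alone is the problem of Okhrin and Richter (2010).

We write $D_{it}=d_{i1}+\dots+d_{it}$. We assume that $D_{iT}>0$ and that each item is solvable when all periods are open. An item without capacity is represented by $U_i=\max\{D_{iT},2L_i\}$.

When a single item is discussed, we drop the index $i$. A *plan* is a sequence $P$ of cumulative production values with

$$P_0=0,\qquad P_T=D_T,\qquad P_t\ge D_t,\qquad P_t-P_{t-1}\in\{0\}\cup[L,U].$$

An *uncapacitated plan* need not respect $U$. A plan is *on* a set $S$ if all its lots are produced in periods of $S$. For any sequence $P$ we put $H(P)=\sum_t h_t(P_t-D_t)$. An *interval* of periods is a set $(s,t]=\{s+1,\dots,t\}$.

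The following lemma is a standard consequence of the structure used by Florian and Klein (1971) and in the single-item papers cited above.

**Lemma 1 (grid).** *For every plan $P$ there is a plan $\hat P\le P$ with the same production periods, all of whose values have the form $D_s+kL$ or $D_s-kU$ with $s,k\in\{0,\dots,T\}$.*

Thus the relevant plans of an item are the paths in a layered network of polynomial size with nodes $(t,P_t)$. A cheapest plan on a given set $S$ is found by a shortest path computation.

To relax (1), we send one unit of flow through the network of each item. Let $y_{it}$ be the flow on the arcs that represent a lot in period $t$, and let $\bar H_i$ be the holding cost of the flow. The relaxation is the linear program

$$\mathrm{LP}=\min\Big\{\sum_tK_tz_t+\sum_i\Big(f_i\sum_ty_{it}+\bar H_i\Big)\ \Big|\ y_{it}\le z_t\le 1\Big\}. \tag{2}$$

By Lemma 1, $\mathrm{LP}\le\mathrm{OPT}$. Decomposing an optimal flow into paths gives, for each item, a *random plan* $P$ with finitely many outcomes. It produces in period $t$ with probability $y_t$, and $\mathrm E\,H(P)=\bar H$. Sections 3 and 4 concern one item and its random plan. We write $y(J)=\sum_{t\in J}y_t$.

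## 3 Dominating Plan

When a period is closed, it is not enough to move its lot to the preceding open period. Let $h_t=1$, and let the demands be $L,\,1,\,L-1,\,L+1$ in periods $1,\,\tau,\,\tau+1,\,\tau+2$. The lots $L,L,L+1$ in periods $1,\tau,\tau+2$ give a total inventory of $L-1$. If periods $2,\dots,\tau$ are closed, advancing the second lot adds $L(\tau-1)$. In comparison, the lots $L+1,L,L$ in periods $1,\tau+1,\tau+2$ give a total inventory of only $\tau$.

Lots must therefore be resized. However, a surplus passes unchanged through any sequence of minimum lots, and it may reach a distant period in which stock is very expensive. The next lemma shows that all these effects can be controlled at once.

**Lemma 2 (dominating plan).** *Let $0\le\delta<1$. Let $A_0\le\dots\le A_T$ satisfy $A_t\ge D_t$ and $\Pr(P_t<A_t)\le\delta$ for all $t$. Then there is an uncapacitated plan $R\ge A$ that produces only in periods with $A_t>A_{t-1}$ and satisfies*

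$$H(R)\le\frac{3}{1-\delta}\,\bar H .$$

The hypothesis concerns each period separately. It may well be that no outcome of $P$ lies above $A$ in all periods.

**Corollary of Lemma 2 (closing periods).** *If $y(J)\le\delta<1$ for every interval $J$ disjoint from $S$, then there is an uncapacitated plan on $S$ with holding cost at most $3\bar H/(1-\delta)$.*

The proof combines a randomly shifted grid (cf. Hochbaum and Maass, 1985) with *systematic sampling* (Madow, 1949). Given ordered points with weights $\pi_1,\dots,\pi_m\in[0,1]$, let $\Pi_j=\pi_1+\dots+\pi_j$, and draw an offset $\theta$ uniformly from $[0,1)$. Point $j$ is selected if $(\Pi_{j-1},\Pi_j]$ contains a number in $\theta+\mathbb Z$. The following facts are immediate:

- Point $j$ is selected with probability $\pi_j$.
- Among consecutive points of total weight $w$, either $\lfloor w\rfloor$ or $\lceil w\rceil$ are selected.
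- There are at most $m+1$ different samples, and the one for $\theta=0$ has $\lfloor\Pi_m\rfloor$ points.

Levi et al. (2008b) use such sampling on the time axis. In Lemma 2 we use it on the axis of cumulative production.

## 4 Properties of Adequate Sets

Under a capacity, an interval needs not just one open period but enough of them. We call a set $S$ *adequate* for the item if

$$|S\cap J|\ \ge\ \Big\lfloor\sum_{t\in J}\min\{1,5y_t\}\Big\rfloor\qquad\text{for every interval }J. \tag{3}$$

Every systematic sample with weights at least $\min\{1,5y_t\}$ is adequate.

Let $N(J)$ be the number of lots of $P$ in $J$. Further, let

$$w_s=\sum_{t\ge s}h_t\,(D_{s-1}+L-D_t)^+,\qquad w(S)=\sum_{s\in S}w_s .$$

The value $w_s$ is the holding cost of one minimum lot produced in period $s$ on an empty stock.

**Lemma 3 (properties of adequate sets).**

a) *If $S$ is adequate, then $\Pr(N(J)>|S\cap J|)<1/5$ for every interval $J$.*

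b) *$\sum_s y_sw_s\le\bar H$.*

c) *If $S^*$ and $S^1$ are adequate, then $S^*$ has an adequate subset $S^0$ with $|S^0|\le2|S^1|$.*

The next lemma is the core of the paper and the only place where $U\ge2L$ is used in the upper bounds.

**Lemma 4 (restoring the capacity).** *Let $U\ge2L$. Let $S^0$ and $S^1$ be adequate, with $y_s>0$ for all $s\in S^1$. Let $S\supseteq S^0$ satisfy*

$$|S\cap J|\ \ge\ \min\{|S^1\cap J|,\ |S^0\cap J|+1\}\qquad\text{for every interval $J$ that meets }S^0. \tag{4}$$

*Then there is a plan $P'$ on $S$ with $H(P')\le120\,\bar H+8\,w(S^1)$.*

The set $S^1$ represents the periods that the item would choose for itself, while $S^0$ can be dictated by the whole family. Condition (4) says that each interval meeting $S^0$ offers either as many periods as the item would have chosen, or one spare period. In the proof, we first fix the cumulative production in the periods where very little stock can be afforded. Between these periods, an error of a few minimum lots costs only a constant factor.

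## 5 The Algorithm

The solution procedure is as follows.

**Step 1:** Solve the linear program (2).

**Step 2:** Select the open periods by one of three rules.

- a) *No capacities.* Put $\beta=4$ if all $f_i=0$, and $\beta=5$ otherwise. Among the systematic samples for the weights $\min\{1,\beta z_t\}$, open the one with the least major set-up cost.
- b) *Constant major set-up cost.* Take the systematic sample $S^*$ for the weights $\min\{1,5z_t\}$ and $\theta=0$. Open every period of $S^*$ together with its predecessor and its successor.
- c) *Otherwise.* Put $\beta=\lceil10\ln(6nT^2)\rceil$ and open period $t$ if $\xi_t<\beta\max_iy_{it}$. The thresholds $\xi_t$ are computed as in the proof of Theorem 1.

**Step 3:** For each item, compute a cheapest plan on the set of open periods.

**Theorem 1 (approximation factors).** *The procedure is deterministic and runs in polynomial time. In each of the following cases it returns a feasible solution of (1), whose cost is at most*

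a) *$5\,\mathrm{LP}$ if there are no capacities, and $4\,\mathrm{LP}$ if in addition all $f_i=0$;*

b) *$160\,\mathrm{LP}$ if $U_i\ge2L_i$ for all $i$ and $K_t$ is constant;*

c) *$O(\log nT)\cdot\mathrm{LP}$ if $U_i\ge2L_i$ for all $i$.*

No MOQ or capacity is violated, no demand is late, and the final inventories are zero. The same factors bound the integrality gap of (2).

## 6 Limits of Approximability

Neither assumption of Theorem 1b) can be dropped. Both theorems of this section hold for $f_i=0$ and $h_{it}=1$, that is, for copies of the model of Okhrin and Richter (2010) linked only by the major set-up cost.

**Theorem 2 (sharpness of the threshold).** *Fix any $\rho<2$ and any $\alpha\ge1$. It is NP-hard to approximate (1) within the factor $\alpha$, even if $U_i\ge\rho L_i$ for all $i$, $K_t$ is constant, $f_i=0$ and $h_{it}=1$.*

The reason is that for $U<2L$ the quantities between $U$ and $2L$ cannot be produced with any number of lots. An item that has to get rid of one surplus unit by merging two lots loses more than one unit, and then needs its next lot early. It may do this on any one of many occasions, which encodes set cover.

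**Theorem 3 (time-varying set-up cost).** *There is a constant $\gamma>0$ such that, for every fixed rational $\rho\ge2$, it is NP-hard to approximate (1) within the factor $\gamma\ln(nT)$. This holds even if all items have the same $L$ and the same $U=\rho L$, $f_i=0$, $h_{it}=1$ and $K_t$ takes two values.*

**Note.** The factors in Theorem 1a) and 1b) cannot be brought arbitrarily close to one unless P = NP. With time-varying holding costs, (1) is APX-hard even without capacities, with $f_i=0$ and constant $K_t$.

## 7 Conclusions

Items with minimum order quantities can be coordinated within a constant factor of the optimum, provided that set-up costs are constant and each capacity admits two minimum lots. Under any weaker bound on the ratio $U_i/L_i$ this is NP-hard, although each item alone remains easy. With a time-varying major set-up cost, the MOQs alone still permit a constant factor, while adding capacities $U_i\ge2L_i$ makes the best factor logarithmic.

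We have not tried to optimize the constant 160. It remains open how well the problem can be approximated below the threshold, and in particular whether a polylogarithmic factor is possible there.

## Appendix

**Proof of Lemma 1.** Let $N(s,t]$ count the lots of $P$ in $(s,t]$. For each $s$, consider the sequence that equals $D_s+L\,N(s,t]$ for $t\ge s$ and $D_s-U\,N(t,s]$ for $t\le s$. It is at most $P$. Its increments lie in $[L,U]$ in the production periods of $P$ and vanish elsewhere. The pointwise maximum $\hat P$ of these sequences inherits both properties and satisfies $\hat P\ge D$. Hence it is a plan. □

**Proof of Lemma 2.** Since $\delta<1$, we have $A_0=0$ and $A_T=D_T$. Give each real number $x$ the mass
$$\nu(x)=\Pr(x\in\{P_0,\dots,P_T\}).$$
Distinct values of a plan differ by at least $L$, so every window $[x,x+L)$ has mass at most one. Moreover, $\nu(0)=\nu(D_T)=1$.

Divide the real line into cells $[\omega+kL,\omega+(k+1)L)$, $k\in\mathbb Z$, with $\omega$ uniform on $[0,L)$. In each cell, remove the lowest $\delta$ units of mass and rescale the rest. That is, for $x$ in the cell with left end $c$, define
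$$\nu'[c,x]=\frac{(\nu[c,x]-\delta)^+}{1-\delta}.$$
Each cell has $\nu'$-mass at most one, and $\nu'(0)=\nu'(D_T)=1$.

Every window also has $\nu'$-mass at most one. Indeed, it consists of a final part of one cell and an initial part of the next, with $\nu$-masses $\sigma_1$ and $\sigma_2$, where $\sigma_1+\sigma_2\le1$. If $\sigma_2\le\delta$, all its $\nu'$-mass lies in one cell. Otherwise its $\nu'$-mass is at most $(\sigma_1+\sigma_2-\delta)/(1-\delta)\le1$.

Take a systematic sample with the weights $\nu'$. It contains $0$ and $D_T$, and its points are at least $L$ apart. Subdivide each gap of length at least $2L$ into parts with lengths in $[L,2L)$, and call the resulting set $Q$. Put
$$R_t=\min\{x\in Q\mid x\ge A_t\}.$$
Then $R$ is an uncapacitated plan, it increases only when $A$ does, and $A_t\le R_t<A_t+2L$.

To estimate its cost, fix $t$. Put $I=P_t-D_t$, $I'=R_t-D_t$ and $a=A_t-D_t$. Let $v$ be the distance from $D_t$ to the right end of its cell; it is uniform on $(0,L]$. We claim that, given $\omega$,
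$$\Pr(I'>u)\le\frac{\Pr(I>u)}{1-\delta}\qquad\text{for }0\le u<\max\{a,v\}. \tag{5}$$

For $u<a$ the right-hand side is at least one. For $a\le u<v$, let $x=D_t+u$ and let $c$ be the left end of the cell of $D_t$. The value $P_t$ alone shows that
$$\nu[c,x]\ge1-\Pr(I>u),\qquad \nu[A_t,x]\ge1-\delta-\Pr(I>u).$$
By the definition of $\nu'$,
$$(1-\delta)\,\nu'[A_t,x]\ \ge\ \min\{\nu[c,x]-\delta,\ \nu[A_t,x]\}\ \ge\ 1-\delta-\Pr(I>u).$$
The sample meets $[A_t,x]$ with probability $\nu'[A_t,x]$, which proves (5).

Since $I'<a+2L$, we have
$$I'\le\min\{I',\max\{a,v\}\}+2L\cdot\mathbf 1[I'\ge v].$$
By (5), the first term has expectation at most $\mathrm E I/(1-\delta)$. Letting $u\uparrow v$ in (5) and averaging over $v$, the second term has expectation at most
$$\frac{2}{1-\delta}\int_0^L\Pr(I\ge v)\,dv\le\frac{2\,\mathrm EI}{1-\delta}.$$
Hence $\mathrm E\,H(R)\le3\bar H/(1-\delta)$, and some outcome $R$ satisfies this bound. □

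**Proof of the Corollary.** Let $t^+$ be the first period of $S$ after $t$, or $T+1$ if there is none. Put $A_t=D_{t^+-1}$. If $P_t<A_t$, then $P$ produces in the interval $(t,t^+-1]$, which is disjoint from $S$. This has probability at most $\delta$. Since $A$ increases only in periods of $S$, Lemma 2 gives the result. □

**Proof of Lemma 3.** a) Let $F=\{t\in J\mid y_t\ge1/5\}$ and $\mu=y(J\setminus F)$. By (3), $|S\cap J|\ge|F|+\lfloor5\mu\rfloor$. So the event implies $N(J\setminus F)\ge\lfloor5\mu\rfloor+1$. By Markov's inequality its probability is at most $\mu/(\lfloor5\mu\rfloor+1)<1/5$.

b) Fix an outcome $P$ and a period $t$. Let $s_1<\dots<s_k\le t$ be its production periods $s$ with $D_{s-1}+L>D_t$. If $k\ge1$, then
$$P_t-D_t\ge(D_{s_1-1}+L-D_t)+(k-1)L\ge\sum_{l=1}^k(D_{s_l-1}+L-D_t),$$
because every summand is at most $L$. Multiply by $h_t$, sum over $t$ and take expectations.

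c) Go through the elements $s$ of $S^1$ in any order. Each marks the nearest unmarked element of $S^*$ that is at most $s$, and the nearest one that is at least $s$, where these exist. Let $S^0$ be the set of marked elements, and let $J$ be an interval.

If all of $S^*\cap J$ is marked, then $|S^0\cap J|=|S^*\cap J|$. Otherwise some $x\in S^*\cap J$ is never marked. Every $s\in S^1\cap J$ then marks a new element between $s$ and $x$, so $|S^0\cap J|\ge|S^1\cap J|$. In both cases (3) holds. □

**Proof of Lemma 4.** The proof has four parts.

*Part 1: an envelope.* Let $A_t$ be the smallest number with $\Pr(P_t>A_t)\le1/5$. Then $A$ is non-decreasing, $A_t\ge D_t$ and $\Pr(P_t<A_t)\le4/5$. Lemma 2 gives an uncapacitated plan $R$ with
$$H(R)\le15\bar H,\qquad \Pr(P_t>R_t)\le1/5\quad\text{for all }t. \tag{6}$$

Let $G_t$ be the maximum of $R_t$ and the numbers $D_{s-1}+L$ with $s\in S^1$, $s\le t$. For $s\in S^1$ some plan produces in $s$, so $D_{s-1}+L\le D_T$. Therefore
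$$G_0=0,\qquad G_T=D_T,\qquad H(G)\le15\bar H+w(S^1).$$
It suffices to find a plan $P'$ on $S$ with
$$P'_t-D_t\le8\,(G_t-D_t)\qquad\text{for all }t. \tag{7}$$

*Part 2: anchors.* Call $t\in\{0,\dots,T\}$ *tight* if $G_t\le D_t+L/3$. Both $0$ and $T$ are tight.

If $s<t$ are tight and $R_s=R_t$, then $G_s=G_t$. Indeed, $D_t\le R_s\le D_s+L/3$, so a period of $S^1$ in $(s,t]$ would give $G_t\ge D_s+L>D_t+L/3$.

For each value that $R$ takes in tight periods, choose the last tight period with this value. This gives the *anchors* $s_0<\dots<s_k=T$. Put $r_j=R_{s_j}$, so that $r_0=0$ and $r_{j+1}\ge r_j+L$.

Call anchor $j$ *crowded* if $j<k$ and $r_{j+1}<r_j+4L/3$. Put $u_j=r_j$ if $j$ is crowded, and $u_j=G_{s_j}$ otherwise. Then $u_0=0$, $u_k=D_T$, and
$$D_{s_j}\le r_j\le u_j\le G_{s_j}\le D_{s_j}+L/3,\qquad u_{j+1}\ge u_j+L. \tag{8}$$
If $j$ is crowded, then
$$u_{j+1}\le r_{j+1}+L/3<r_j+5L/3\le D_{s_j}+2L. \tag{9}$$

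For $j\ge1$ let
$$J_j=\{t\in(s_{j-1},s_j]\mid D_{t-1}+L\le u_j\}.$$
This is an initial subinterval of $(s_{j-1},s_j]$, and it has two properties.

(i) A plan with $P_{s_j}\le r_j$ has all its lots of $(s_{j-1},s_j]$ in $J_j$. This holds because a lot in period $t$ gives $P_t\ge D_{t-1}+L$.

(ii) If $j$ is not crowded, then $S^1\cap(s_{j-1},s_j]\subseteq J_j$. This follows from the definition of $G$.

Let $s_{j-1}\le t\le t'\le s_j$. By (6) and Lemma 3a), some outcome of $P$ satisfies $P_t\le R_t$ and $P_{s_j}\le r_j$, and has at most $|S^0\cap J_j\cap(t,t']|$ lots in $J_j\cap(t,t']$. With (i), this outcome shows that
$$D_{t'}\le R_t+U\,|S^0\cap J_j\cap(t,t']|. \tag{10}$$
In particular, $J_j$ meets $S^0$, because $D_{s_j}\ge r_j-L/3>r_{j-1}$.

*Part 3: production at the anchors.* Put $m_j=|S\cap J_j|\ge1$ and
$$p_0=0,\qquad p_j=\min\{u_j,\ p_{j-1}+Um_j\}.$$
By (8), $p_j\ge p_{j-1}+L$. We show by induction on $j$ that
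$$D_t\le p_{j-1}+U\,|S\cap J_j\cap(s_{j-1},t]|\qquad\text{for }t\in(s_{j-1},s_j]. \tag{11}$$
Note that (11) implies $p_j\ge D_{s_j}$, and that $p_0=D_{s_0}=0$.

Let $g\le j-1$ be the largest index with $p_g=u_g$. If $g=j-1$, then $p_{j-1}\ge r_{j-1}$ and (11) follows from (10).

Now let $g<j-1$. For $g<l\le j-1$ we have $p_l=p_{l-1}+Um_l<u_l$ and, by induction, $p_{l-1}\ge D_{s_{l-1}}$. This has two consequences.

First, anchor $l-1$ is not crowded. Otherwise (9) would give $u_l<p_{l-1}+2L\le p_{l-1}+Um_l$.

Secondly, $m_l\ge|S^1\cap J_l|$. Otherwise (4) would give $m_l\ge|S^0\cap J_l|+1$, and then by (10) and (8)
$$p_{l-1}+Um_l\ \ge\ D_{s_{l-1}}+(D_{s_l}-r_{l-1})+U\ \ge\ D_{s_l}+5L/3\ >\ u_l .$$

Consider the two intervals
$$J=(s_g,s_{j-2}]\cup J_{j-1},\qquad J'=J_j\cap(s_{j-1},t].$$
The two consequences and (ii) yield $|S^1\cap J|\le m_{g+1}+\dots+m_{j-1}$.

By (6) and Lemma 3a), the five events
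$$P_{s_g}\le r_g,\quad P_{s_{j-1}}\le r_{j-1},\quad P_{s_j}\le r_j,\quad N(J)\le|S^1\cap J|,\quad N(J')\le|S^0\cap J'|$$
fail with total probability less than one. Take an outcome that satisfies all of them. By (i), all its lots in $(s_g,t]$ lie in $J\cup J'$. Hence
$$D_t\le P_t\le u_g+U(m_{g+1}+\dots+m_{j-1})+U|S\cap J'|=p_{j-1}+U|S\cap J'|,$$
which is (11). In particular, $p_k=D_T$.

*Part 4: production between the anchors.* Put $P'_t=0$ for $t\le s_0$; there is no demand in these periods. Fix $j\ge1$ and write $m(t,t']=|S\cap J_j\cap(t,t']|$. For $s_{j-1}\le t\le s_j$ define
$$C_t=\max\Big\{p_{j-1},\ \ p_j-U\,m(t,s_j],\ \ \max_{t\le t'\le s_j}\big(D_{t'}-U\,m(t,t']\big)\Big\}.$$
By Part 3, $C$ runs from $p_{j-1}$ to $p_j$. It is non-decreasing and at least $D$. It increases only in periods of $S\cap J_j$, each time by at most $U$. By (8) and (10),
$$C_t\le R_t+L/3 .$$

Moreover, $C$ takes no value strictly between $p_j-L$ and $p_j$. If $p_j=p_{j-1}+Um_j$, this holds because all its positive increments equal $U$. Otherwise $p_j=u_j$. Let $\tau$ be the last period of $S\cap J_j$. Then $C_\tau=p_j$, and by the definition of $J_j$,
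$$C_{\tau-1}\le\max\{p_{j-1},\,p_j-U,\,D_{\tau-1}\}\le p_j-L .$$

Starting from $P'_{s_{j-1}}=p_{j-1}$, we define $P'$ period by period. If $P'_{t-1}\ge C_t$, nothing is produced. Otherwise let $x=\max\{C_t,P'_{t-1}+L\}$ and put
$$P'_t=\begin{cases}x,& x\le p_j-L,\\ p_j,& x>p_j-L.\end{cases}$$

By induction, $P'_t\ge C_t$, and either $P'_t\le p_j-L$ or $P'_t=p_j$. Thus $P'_{s_j}=p_j$, every lot is at least $L$, and lots occur only when $C$ increases, hence in $S$.

If a lot ends at $P'_t=C_t$, its size is at most $C_t-C_{t-1}\le U$. Any other lot is smaller than $2L\le U$. Indeed, either its size is $L$, or $C_t<P'_t=p_j$, and in the latter case $C_t\le p_j-L<x=P'_{t-1}+L$. So $P'$ is a plan on $S$, and
$$P'_t\le C_t+2L\le G_t+7L/3 .$$

If $t$ is not tight, then $L/3<G_t-D_t$, and (7) follows. If $t$ is tight, let $s_j\ge t$ be the anchor with $r_j=R_t$. Then $P'_t\le p_j\le G_{s_j}=G_t$, and (7) holds again. □

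**Proof of Theorem 1.** Step 3 is optimal for the chosen open periods. It is therefore enough to exhibit sufficiently cheap plans on them.

a) The open set $S$ has major set-up cost at most $\beta\sum_tK_tz_t$, since this bounds the expectation over $\theta$. Every interval $J$ disjoint from $S$ has $\sum_{t\in J}z_t<1/\beta$. If all $f_i=0$, the Corollary with $\delta=1/4$ gives each item a plan on $S$ with holding cost at most $4\bar H_i$.

For general $f_i$, fix an item and take its own sample $S^1$ with weights $\min\{1,5y_t\}$ and $\theta=0$. Replace each element by the last period of $S$ not after it, if there is one. This gives $S'\subseteq S$ with $|S'|\le5\sum_ty_t$.

Let $J$ be an interval with $y(J)\ge2/5$. It contains a first period $s$ of $S$, and the part of $J$ before $s$ has $y$-value less than $1/5$. So the rest of $J$ meets $S^1$, and consequently $J$ meets $S'$. The Corollary with $\delta=2/5$ gives a plan on $S'$ with holding cost at most $5\bar H$.

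b) At most $3|S^*|\le15\sum_tz_t$ periods are opened, and $S^*$ is adequate for every item. Fix an item, and let $S^1$ be a systematic sample with weights $\min\{1,5y_t\}$. By Lemma 3b) and averaging, its offset can be chosen so that
$$6f|S^1|+8w(S^1)\le30f\sum_ty_t+40\bar H .$$

Take $S^0\subseteq S^*$ from Lemma 3c), and let $S$ consist of the periods of $S^0$ and their neighbours. All periods of $S$ are open, and $|S|\le6|S^1|$.

To check (4), let $J$ meet $S^0$. If $J\subseteq S^0$, then $|S\cap J|=|J|\ge|S^1\cap J|$. Otherwise $J$ contains a neighbour of $S^0$ that is not in $S^0$, so $|S\cap J|\ge|S^0\cap J|+1$. Lemma 4 now gives a plan on $S$ whose minor set-up and holding costs total at most $30f\sum_ty_t+160\bar H$.

c) First let the thresholds $\xi_t$ be independent and uniform on $[0,1)$, and put $S_i=\{t\mid\xi_t<\beta y_{it}\}$. The open set is $\bigcup_iS_i$. By Lemma 3b), the quantity
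$$\Lambda=\sum_{t\in\bigcup_i S_i}K_t+\sum_i\big(f_i|S_i|+8\,w_i(S_i)\big)$$
has expectation at most $8\beta\,\mathrm{LP}$.

For an item $i$ and an interval $J$, let $J^-=\{t\in J\mid\beta y_{it}<1\}$, $\mu=\sum_{t\in J^-}y_{it}$ and $k_{iJ}=\lfloor5\mu\rfloor$. Since $J\setminus J^-\subseteq S_i$, inequality (3) holds for $J$ as soon as $|S_i\cap J^-|\ge k_{iJ}$. For $k_{iJ}\ge1$,
$$\mathrm E\,2^{\,k_{iJ}-|S_i\cap J^-|}\le2^{k_{iJ}}e^{-\beta\mu/2}\le\big(2e^{-\beta/10}\big)^{k_{iJ}}\le\frac1{3nT^2}.$$
Therefore
$$\Psi=\frac{\Lambda}{24\beta\,\mathrm{LP}}+\sum_{(i,J):\,k_{iJ}\ge1}2^{\,k_{iJ}-|S_i\cap J^-|}$$
has expectation at most $2/3$. If $\mathrm{LP}=0$, then $\Lambda=0$ and the first term is omitted.

We now apply the method of conditional expectations (Raghavan, 1988). Each $\xi_t$ has at most $n+1$ relevant ranges. Every term of $\Psi$ is a sum or a product of functions of single thresholds, so its conditional expectations can be computed in polynomial time. We can thus fix $\xi_1,\dots,\xi_T$ in turn so that $\Psi\le2/3$.

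Then all $S_i$ are adequate and $\Lambda\le16\beta\,\mathrm{LP}$. Lemma 4 with $S=S^0=S^1=S_i$ yields a solution of cost at most $(16\beta+120)\,\mathrm{LP}$. □

**Proof of Theorem 2.** Dinur et al. (2005) prove the following for every $k\ge3$ and small $\eta>0$. It is NP-hard to distinguish $k$-uniform hypergraphs that have a vertex cover with at most a fraction $1/(k-1-\eta)$ of the vertices from those in which every cover has at least a fraction $1-\eta$.

Regard vertices as sets and edges as elements, and let $\kappa$ be the size of a smallest cover by the $m$ sets. Then, for every fixed $\varepsilon>0$, it is NP-hard to distinguish $\kappa\le\varepsilon m$ from $\kappa\ge m/2$. We take $\varepsilon<1/(4\alpha)$ and $M=\lceil5/\varepsilon\rceil$.

*Construction.* There is an item $(e,c)$ for each element $e$ and each $c=1,\dots,M$. Let $n$ be the number of items, and put
$$q=\max\{16mn,\lceil1/(2-\rho)\rceil\},\qquad B=q^{M+1},\qquad K_t=K=8mnB .$$
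Item $(e,c)$ has $L=q^{c+1}$ and $U=2L-q\ge\rho L$.

The horizon consists of period 1, followed by one block for each set $j$. Block $j$ contains, in this order:

- $B$ idle periods;
- two periods $a_j$ and $a_j+1$;
- intervals $E_{j1},\dots,E_{jM}$ with $|E_{jc}|=q^{M+1-c}$;
- one period $b_j$.

Let $\tau_{jc}$ be the last period of $E_{jc}$. We have $T\le2mB$, which is polynomial because $M$ is fixed.

Item $(e,c)$ has demand $L-1$ in period 1. For each set $j$ containing $e$, it has the demands
$$2L+1-q\ \text{ in period }a_j+1,\qquad q-1\ \text{ in period }\tau_{jc},\qquad L\ \text{ in period }b_j .$$
We call these blocks its *own* blocks.

*Upper bound.* Open period 1, all periods $a_j,a_j+1,b_j$, and all $\tau_{jc}$ with $j$ in a smallest cover. Item $(e,c)$ chooses a set $j^*$ of this cover that contains $e$. It produces $L$ in period 1. In block $j^*$ it produces $U$ in period $a_{j^*}+1$ and $L+q-1$ in period $\tau_{j^*c}$. In every other own block it produces $L$ in each of $a_j$, $a_j+1$ and $b_j$.

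This is a plan; it carries one surplus unit up to block $j^*$ and none afterwards. Its inventory is bounded as follows:

- at most $L+1\le2B$ in each own period $a_j$;
- equal to $L$ in periods $\tau_{j^*c},\dots,b_{j^*}-1$, of which there are at most $2q^{M-c}$;
- at most $q$ in the other periods strictly between $a_j$ and $b_j$ of an own block, of which there are at most $2q^M$ per block;
- at most 1 elsewhere.

Its total inventory is thus at most $2mB+2B+2mB+T\le8mB=K/n$. Hence
$$\mathrm{OPT}\le K(M\kappa+3m+2).$$

*Lower bound.* Suppose that item $(e,c)$ produces in none of the intervals $E_{jc}$ of its own blocks. We show that its total inventory is at least $qB/2\ge K$.

Let it have $k$ own blocks. Its total demand is $(3k+1)L-1$, so it has at most $3k$ lots, one of them in period 1. Hence there is an own block $j$ with at most two lots in $(b',b_j]$, where $b'$ is the last period of the preceding own block, or $b'=1$ if there is none.

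The stock at the end of $b'$ is held during $B$ idle periods, so we may assume that it is less than $q/2$. The demand in $(b',\tau_{jc}]$ equals $2L=U+q$ and therefore requires two lots. These are the only lots in $(b',b_j]$, and both precede $E_{jc}$. So the demand $L$ of period $b_j$ is in stock throughout $E_{jc}$, which costs $L|E_{jc}|=qB$.

Now take any solution. For each $c$, form a cover from the sets $j$ for which $E_{jc}$ contains an open period, adding one set for each element that remains uncovered. Every set of the first kind accounts for a separate major set-up. Every set of the second kind accounts for a separate item with holding cost at least $K$. Hence $\mathrm{OPT}\ge KM\kappa$.

Since $3m+2\le\varepsilon Mm$, the case $\kappa\le\varepsilon m$ gives $\mathrm{OPT}\le2\varepsilon KMm$. The case $\kappa\ge m/2$ gives $\mathrm{OPT}\ge KMm/2$. These bounds differ by the factor $1/(4\varepsilon)>\alpha$. □

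**Proof of Theorem 3.** For some constant $\gamma'>0$, set cover with $n$ elements and $m$ sets is NP-hard to approximate within the factor $\gamma'\ln(n+m)$ (Dinur and Steurer, 2014).

For each set $j$ in turn, create an interval $E_j$ of $2n$ periods, followed by a period $b_j$. Thus $T=m(2n+1)$. Put $L=T$, $U=\rho L$ and $K=2nL$. The major set-up cost is zero in the periods $b_j$ and $K$ elsewhere. Each element $e$ is an item. It has demand $U$ in every period $b_j$ whose set contains $e$, except that the last of these demands is $U+1$.

Given a smallest cover, of size $\kappa$, open all periods $b_j$, and the periods $b_j-1$ for the sets of the cover. Item $e$ chooses one covering set $j$ and produces $L$ in period $b_j-1$ and $U+1-L$ in period $b_j$. In its other demand periods it produces $U$. Its total inventory is at most $L+T=K/n$, so $\mathrm{OPT}\le K(\kappa+1)$.

Conversely, every item needs more lots than it has demand periods, so it produces in some period without demand. Suppose that this period lies in no $E_j$ whose set contains $e$. Then the lot is held for at least $2n$ periods, which costs at least $K$. As in the preceding proof, $\mathrm{OPT}\ge K\kappa$.

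Thus $K\kappa\le\mathrm{OPT}\le2K\kappa$. The theorem follows because $\ln(nT)=O(\ln(n+m))$. □

**Proof of the Note.** Vertex cover in cubic graphs is APX-hard (Alimonti and Kann, 2000). Number the vertices $2,\dots,T$ and put $K_t=1$. For each edge $\{u,v\}$ with $u<v$, create an item with
$$L=2,\qquad d_1=2,\quad d_u=1,\quad d_v=2,\qquad h_{u-1}=2,\quad h_{v-1}=1,$$
and all other demands and holding costs zero.

The item has at most one lot after period 1. It pays at least 2 in period $u-1$ unless it produces in $u$, and at least 2 in period $v-1$ unless it produces in $v$. Its least cost is therefore 2 if $u$ or $v$ is open, and at least 4 otherwise.

With $n$ edges and a smallest vertex cover of size $\kappa$, we obtain $\mathrm{OPT}=1+2n+\kappa$. Since $\kappa\ge n/3$, the reduction preserves a constant gap. □
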